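# A Kirszbraun theorem for Bregman nonexpansive mappings and the four Legendre functions that satisfy it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all Legendre functions on a reflexive Banach space of dimension at least two for which every Bregman nonexpansive mapping extends to the whole interior of the domain. Up to affine equivalence there are exactly four, and three of them are not quadratic. The same list results if only mappings defined on two points are required to extend. It follows that Kirszbraun's theorem holds for the Kullback–Leibler divergence between isotropic normal distributions, and fails for every finite Legendre function that is not quadratic. Finally, two examples illustrate the obstruction.

## 1. Introduction

Let $X$ be a real reflexive Banach space, let $f:X\to(-\infty,\infty]$ be a Legendre function and put $U=\operatorname{int}\operatorname{dom}f$. The Bregman distance on $U$ is
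$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
For $C\subset U$, a mapping $S:C\to U$ is *Bregman nonexpansive* if
$$D_f(Sx,Sy)\le D_f(x,y)\qquad\text{for all }x,y\in C. \tag{1.1}$$
We ask for which $f$ every such mapping has a Bregman nonexpansive extension $U\to U$. When this holds, we say that $f$ has the *extension property*.

Kirszbraun [8] and Valentine [14] proved that the squared norm of a Hilbert space has this property. Minty [11] gave an abstract form of their theorem, and Lang and Schroeder [9] carried it over to metric spaces with curvature bounds; see Gutev [7] for a recent survey. Bauschke, Wang and Yao [2, Theorem 8.1] obtained what appears to be the closest result for Bregman distances. They showed that Bregman *firmly* nonexpansive mappings extend whenever $f$ is finite, differentiable, strictly convex and cofinite. For quadratic $f$, their theorem and Kirszbraun's are equivalent through $T\mapsto 2T-I$, but this correspondence is lost for other $f$.

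Ghadampour, Soori, Agarwal and O'Regan [6] used mappings $S:C\to C$ satisfying (1.1) in an algorithm for equilibrium and fixed point problems. Their algorithm evaluates $S$ at a point $\nabla f^*(\sum\gamma_i\nabla f(p_i))$ with $p_i\in C$. Such a point need not lie in $C$, so the algorithm implicitly calls for an extension of $S$.

In this paper, prompted by that step of [6], we solve the extension problem whenever $\dim X\ge2$, with no smoothness assumption beyond the Legendre property. For the functions admitted in [6], the extension property holds only in the quadratic case. Among all Legendre functions there are exactly three further solutions. Their Bregman distances are not symmetric, so (1.1) is not a metric condition for them. We know of no earlier nonquadratic example.

## 2. Preliminaries

We collect here the notation and the known results used in Section 3. Put $U^*=\operatorname{int}\operatorname{dom}f^*$. A proper, convex, lower semicontinuous function $f$ is *Legendre* if $U$ and $U^*$ are nonempty and $\partial f$, $\partial f^*$ are single-valued with domains $U$, $U^*$ (see [1]). Then $f^*$ is Legendre, $\nabla f:U\to U^*$ is a bijection with inverse $\nabla f^*$, and
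$$D_{f^*}(\nabla f(y),\nabla f(x))=D_f(x,y). \tag{2.1}$$
Moreover, $f$ is continuous and strictly convex on $U$, and it is $C^1$ on finite-dimensional sections of $U$.

A *chord* is a nonempty intersection of $U$ with a line. The derivative of $f$ along a chord is unbounded near each finite endpoint. Otherwise, the Hahn–Banach theorem would give a subgradient of $f$ at that endpoint.

We call $f$ and $g$ *equivalent* if $f=c\,g\circ A+a$, where $c>0$, $A$ is an affine homeomorphism and $a$ is continuous and affine. Equivalence preserves the extension properties considered here. A *polynomial* on $X$ means a function that is polynomial on each finite-dimensional subspace. We write $s\vee t$ and $s\wedge t$ for the maximum and minimum. For $c_i\ge0$, the matrix with entries $c_i\wedge c_j=\int_0^\infty 1_{\rho<c_i}1_{\rho<c_j}\,d\rho$ is positive semidefinite.

**Lemma 2.1** ([5]). *Let $z_1,\dots,z_n$ be points and $K_1,\dots,K_n$ closed subsets of a normed space. If $\operatorname{conv}\{z_i:i\in I\}\subset\bigcup_{i\in I}K_i$ for every $I$, then $\bigcap_iK_i\neq\emptyset$.*

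**Lemma 2.2** ([12]). *Let $\Omega\subset\mathbb R^2$ be open and connected. A continuous injection $\Omega\to\mathbb R^2$ which maps collinear points to collinear points is the restriction of a projective transformation.*

**Lemma 2.3** ([4, 10]). *Let $\omega$ be a closed rational $1$-form on $\mathbb C^n$. Suppose that $Q_1^{m_1}\cdots Q_k^{m_k}\omega$ is polynomial, where $m_j\ge1$ and the $Q_j$ are irreducible and pairwise nonproportional. Then there are constants $c_j$ and a polynomial $N$ such that*
$$\omega=\sum_jc_j\frac{dQ_j}{Q_j}+d\Big(\frac{N}{Q_1^{m_1-1}\cdots Q_k^{m_k-1}}\Big).$$

The next lemma is a form of the classical theorem on separately rational functions (see [3]).

**Lemma 2.4.** *Let $\gamma$ be a function on an open box in $\mathbb R^n$ which, in each variable separately, is a quotient of polynomials of degree at most two. Then $\gamma$ is rational on a smaller box.*

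*Proof.* Write $\gamma=\gamma(t,x')$ and fix five values $t_k$. By induction, the functions $\gamma(t_k,\cdot)$ are rational on a common box. Consider the five linear equations $p(t_k,x')=\gamma(t_k,x')q(t_k,x')$ for the six coefficients of two polynomials $p,q$ of degree at most two in $t$. They have a nonzero solution which is polynomial in $x'$. For fixed $x'$, write $\gamma=p_1/q_1$. Then $pq_1-p_1q$ has degree at most four and five roots. Hence $p=\gamma q$, and $q\not\equiv0$. ∎

**Lemma 2.5.** *Let $Y$ be reflexive and let $B:Y\to Y^*$ be bounded and symmetric, with range of finite codimension. Then $\operatorname{ran}B=(\ker B)^\perp$. If also $\langle By,y\rangle>0$ for $y\ne0$, then $B$ is invertible and $\langle By,y\rangle^{1/2}$ is an equivalent Hilbert norm.*

*Proof.* An operator range of finite codimension is closed, and $\operatorname{ran}B$ is dense in $(\ker B)^\perp$ by symmetry and reflexivity. The last assertion follows from $\|By\|^2\le\|B\|\langle By,y\rangle$. ∎

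## 3. Main results

For a Hilbert space $(H,|\cdot|)$, define the following Legendre functions of $(\xi,\eta)\in H\times\mathbb R$, equal to $+\infty$ outside the indicated sets:
$$\begin{aligned}
f_0&=|\xi|^2+\eta^2, &\qquad f_1&=|\xi|^2-\log\eta\quad(\eta>0),\\
f_2&=-\log(\eta-|\xi|^2)\quad(\eta>|\xi|^2), &\qquad f_3&=|\xi|^2/\eta-\log\eta\quad(\eta>0).
\end{aligned}$$

**Theorem 3.1.** *Let $f$ be a Legendre function on a real reflexive Banach space $X$ with $\dim X\ge2$. The following are equivalent:*

*(i) $f$ has the extension property.*

*(ii) Every Bregman nonexpansive mapping defined on two points of $U$ has a Bregman nonexpansive extension to any third point of $U$.*

*(iii) $f$ is equivalent to one of $f_0,f_1,f_2,f_3$ for some Hilbert space $H$.*

We first prove the extension property for $f_1,f_2,f_3$. The classical proof of Kirszbraun's theorem averages the pairwise inequalities with product weights $\pi_i\pi_j$ (see [7, 11]). For $f_2$ and $f_3$ we need modified weights, which the next lemma constructs. For $s,t>0$, put
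$$\psi(t,s)=\begin{cases}s-t,&s\le t,\\ t\log(s/t),&s\ge t,\end{cases}\qquad
\Psi(t,s)=\psi(t,s)-\psi(t,1)=\int_1^s\Big(1\wedge\frac t\rho\Big)d\rho .$$

**Lemma 3.2.** *Let $R$ be a positive random variable with finitely many values and $\mathbb ER=1$. Let $r_-$ and $r_+$ be its least and greatest values, and let $R'$ be an independent copy. There is a function $\Theta>0$ on $[r_-,r_+]$ such that $\Theta(t)$ and $t/\Theta(t)$ are nondecreasing and, for all $t\in[r_-,r_+]$,*

*(a) $\mathbb E[\Theta(t\vee R)\Psi(t,R)]=0$,*

*(b) $\mathbb E[\Theta(t\vee R)(t\wedge R-t\wedge1)]\le0$,*

*(c) $\mathbb E[\Theta(R\vee R')\psi(1,R)]\ge0$.*

*Proof.* We may assume that $r_-<1<r_+$. Put
$$F(t)=\mathbb P(R\le t),\qquad L(t)=\mathbb E(t-R)_+,\qquad M(t)=\mathbb E[R-1;R>t],$$
and $m=L(1)=M(1)$. All derivatives below are taken away from the values of $R$.

Starting from any $\Theta(r_+)>0$, define $\Theta$ on $[1,r_+)$ by the downward recursion
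$$\Theta(t)M(t)=\mathbb E\big[\Theta(R)\big(t-1+t\log(R/t)\big);R>t\big]. \tag{3.1}$$
When $t$ decreases through a value $r$ of probability $p$, $M$ gains $p(r-1)$ and the right side gains $\Theta(r)p(r-1)$. Thus $\Theta$ is continuous. Also $\Theta'M=\mathbb E[\Theta(R)\log(R/t);R>t]$, so $0\le t\Theta'\le\Theta$. Rescale so that $\Theta(1)=1$, and continue $\Theta$ to $[r_-,1]$ by
$$\frac{t\Theta'}{\Theta}=\frac{L}{L-tF\log t}\in[0,1]. \tag{3.2}$$
Both monotonicity assertions follow, and $\Theta(t)\ge t$ for $t\le1$.

For $t\ge1$, (a) follows from (3.1) and $\mathbb E[R-1;R\le t]=-M(t)$. For $t\le1$, the left side of (a) divided by $t$ is the continuous function
$$-\Theta(t)\big(L/t-F\log t\big)+\mathbb E[\Theta(R)\log R;R>t].$$
Its derivative is $-\Theta'(L/t-F\log t)+\Theta L/t^2=0$, and it vanishes at $1$. This proves (a). Assertion (b) is trivial for $t\le1$. For $t>1$, it follows from (a) and $t\wedge s-1\le\Psi(t,s)$.

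For (c), put $\Gamma(t)=\mathbb E[\Theta(t\vee R)\psi(1,R)]$, so that $\Gamma(1)=0$. We must show that $\mathbb E\Gamma(R)\ge0$. For $t<1$, (3.2) and $1-t\ge-t\log t$ give
$$-\Gamma'=\Theta'\big(L+(1-t)F\big)\ge\Theta L/t\ge L .$$
Hence
$$\mathbb E[\Gamma(R);R\le1]=-\int_{r_-}^1\Gamma'F\,dt\ge\int_{r_-}^1LL'\,dt=\frac{m^2}2. \tag{3.3}$$
For $t>1$, (a) gives $-\Gamma(t)=\mathbb E[\Theta(t\vee R)(\Psi(t,R)-\log R);R>1]$. If $1<s\le t$, then
$$\Psi(t,s)-\log s+\Psi(s,t)-\log t=(s-1)\log t+2(s-1)-(s+1)\log s\le(s-1)\log t .$$
Put $\lambda(t)=\Theta(t)\log t/(t-1)$, and let $T,T'$ be independent, each taking the value $s$ with probability $\mathbb P(R=s)(s-1)_+/m$. Symmetrizing, we obtain
$$-\mathbb E[\Gamma(R);R>1]\le\frac{m^2}2\,\mathbb E\lambda(T\vee T'). \tag{3.4}$$

By (3.1) at $t=1$, we have $\mathbb E\lambda(T)=1$. Since $t\log t\ge t-1$, we also have $(t-1+t\log(s/t))\log t\ge(t-1)\log s$ for $s>t>1$. So (3.1) yields $\lambda(t)\ge\mathbb E[\lambda(T)\mid T>t]$ for $1<t<r_+$. Consequently, these conditional means do not increase with $t$, and every upper tail sum of $\lambda(T)-1$ is nonpositive. Therefore
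$$\mathbb E\lambda(T\vee T')-1=\mathbb E[\lambda(T)-1;T>T']+\mathbb E[\lambda(T)-1;T\ge T']\le0 .$$
Together with (3.3) and (3.4), this proves (c). ∎

**Proposition 3.3.** *The functions $f_2$ and $f_3$ have the extension property.*

*Proof.* On $H\times(0,\infty)$, let
$$D\big((a,v),(a',v')\big)=\frac{|a-a'|^2+v}{v'}-1-\log\frac v{v'}. \tag{3.5}$$
This is $D_{f_2}$ in the coordinates $a=\xi$, $v=\eta-|\xi|^2$. It is also $D_{f_3}$, with its arguments interchanged, in the coordinates $a=\xi/\eta$, $v=1/\eta$. So it suffices to treat $D$. The maps $(a,v)\mapsto((a-a_0)/\sqrt{v_0},v/v_0)$ preserve $D$. By Zorn's lemma, it therefore suffices to extend a nonexpansive mapping $x_i=(a_i,v_i)\mapsto y_i=(b_i,r_iv_i)$ to the point $x=(0,1)$.

The inequality $D(y_i,y_j)\le D(x_i,x_j)$ reads
$$|b_i-b_j|^2\le r_j|a_i-a_j|^2+v_i(r_j-r_i)+v_jr_j\log(r_i/r_j). \tag{3.6}$$
If $r_i\ge r_j$, then (3.6) implies the same inequality with $i$ and $j$ interchanged. To see this, multiply it by $\sqrt{r_i/r_j}$ and use $\sqrt{r_ir_j}\log(r_i/r_j)\le r_i-r_j$. Thus nonexpansiveness on the pair is equivalent to
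$$|b_i-b_j|^2\le(r_i\wedge r_j)|a_i-a_j|^2+v_i\psi(r_i,r_j)+v_j\psi(r_j,r_i). \tag{3.7}$$
In particular, the images of $x$ compatible with $x_i\mapsto y_i$ form the set
$$K_i=\{(b,r):|b-b_i|^2\le(r_i\wedge r)|a_i|^2+v_i\psi(r_i,r)+\psi(r,r_i)\}.$$
This set is also defined by two inequalities of type (3.6). Their right sides are concave in $r$, and one of them tends to $-\infty$ as $r\to0$ or $r\to\infty$. So $K_i$ is closed, bounded and convex in $H\times\mathbb R$. By weak compactness, it suffices to show that finitely many $K_i$ meet.

We apply Lemma 2.1 with $z_i=(b_i,r_i)$. Take finitely many indices and weights $\pi_i>0$ with sum $1$. We must show that $\sum\pi_iz_i$ lies in one of the corresponding $K_i$. After applying one of the above symmetries to the images, we may assume that $\sum\pi_ib_i=0$ and $\sum\pi_ir_i=1$. Apply Lemma 3.2 to the law $\sum\pi_i\delta_{r_i}$, and put
$$\Theta_i=\Theta(r_i),\qquad k_{ij}=\Theta(r_i\vee r_j),\qquad\kappa_i=\sum_j\pi_jk_{ij}.$$
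Since $k_{ij}=\Theta_i+\Theta_j-\Theta_i\wedge\Theta_j$ and $\sum\pi_ib_i=0$, we have
$$\sum_{i,j}\pi_i\pi_jk_{ij}|b_i-b_j|^2\ge2\sum_i\pi_i\kappa_i|b_i|^2 .$$
The matrix $k_{ij}(r_i\wedge r_j)=\Theta_i\Theta_j\big(\frac{r_i}{\Theta_i}\wedge\frac{r_j}{\Theta_j}\big)$ is positive semidefinite. Hence, by (b),
$$\sum_{i,j}\pi_i\pi_jk_{ij}(r_i\wedge r_j)|a_i-a_j|^2\le2\sum_i\pi_i\kappa_i(r_i\wedge1)|a_i|^2 .$$
By (a), $\sum_j\pi_jk_{ij}\psi(r_i,r_j)=\kappa_i\psi(r_i,1)$. Summing (3.7) with weights $\pi_i\pi_jk_{ij}$ and using (c), we conclude that
$$\sum_i\pi_i\kappa_i\big(|b_i|^2-(r_i\wedge1)|a_i|^2-v_i\psi(r_i,1)-\psi(1,r_i)\big)\le0 .$$
Thus $(0,1)\in K_i$ for some $i$. ∎

**Proposition 3.4.** *The function $f_1$ has the extension property.*

*Proof.* In the coordinates $a=\xi$, $s=\log\eta$, the Bregman distance is $|a-a'|^2+h(s-s')$, where $h(s)=e^s-1-s$. It is invariant under translations. So it suffices to extend a nonexpansive mapping $(a_i,s_i)\mapsto(b_i,t_i)$ to the origin. We need a point where all the continuous, convex, coercive functions
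$$\Phi_i^{\varepsilon}(b,t)=|b_i-b|^2-|a_i|^2+h(\varepsilon(t_i-t))-h(\varepsilon s_i),\qquad\varepsilon=\pm1,$$
are nonpositive. By weak compactness, we may assume that there are finitely many indices. Let $\mu=\min\max_{i,\varepsilon}\Phi_i^\varepsilon$, and translate the images so that the minimum is attained at the origin.

Some convex combination of the gradients of the active functions vanishes there. Relabel these functions as $\Phi_i^{\varepsilon_i}$, repeating points if necessary, and let $\pi_i$ be the weights. Put
$$v_i=e^{\varepsilon_is_i},\qquad R_i=e^{\varepsilon_i(t_i-s_i)},\qquad\alpha_i=\varepsilon_iv_i(R_i-1),\qquad\beta_i=\varepsilon_i(v_iR_i-1).$$
Since $h(s)-h(-s)$ is strictly increasing and $\Phi_i^{\varepsilon_i}\ge\Phi_i^{-\varepsilon_i}$ at the origin, we have $R_i\ge1$. With $g_i=v_i(R_i-1)-\log R_i$, the optimality conditions are
$$\sum\pi_ib_i=0,\qquad\sum\pi_i\beta_i=0,\qquad\mu=|b_i|^2-|a_i|^2+g_i. \tag{3.8}$$

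Nonexpansiveness gives $|b_i-b_j|^2-|a_i-a_j|^2+G_{ij}\le0$, where $G$ is the symmetric matrix defined for $R_i\ge R_j$ by
$$G_{ij}=\begin{cases}v_iv_j(R_iR_j-1)-\log(R_iR_j),&\varepsilon_i\ne\varepsilon_j,\\ (v_i/v_j)(R_i/R_j-1)-\log(R_i/R_j),&\varepsilon_i=\varepsilon_j.\end{cases}$$
Let $N_{ij}=G_{ij}-g_i-g_j+\alpha_i\beta_j+\alpha_j\beta_i-\alpha_i\alpha_j$. The last three terms add up to
$$\varepsilon_i\varepsilon_j\big[v_iv_j(R_iR_j-1)-v_i(R_i-1)-v_j(R_j-1)\big].$$
Hence $N_{ij}=0$ if $\varepsilon_i\ne\varepsilon_j$. If $\varepsilon_i=\varepsilon_j$ and $R_i\ge R_j$, expanding both sides shows that
$$N_{ij}=2\int_1^{R_i\wedge R_j}(v_i\rho-1)(v_j\rho-1)\frac{d\rho}\rho+v_i(R_i-R_j)\Big(v_jR_j+\frac1{v_jR_j}-2\Big).$$
The integrals form a positive semidefinite matrix and the last term is nonnegative. Thus $\sum\pi_i\pi_jN_{ij}\ge0$, and (3.8) gives $\sum\pi_i\pi_jG_{ij}\ge2\sum\pi_ig_i$. Therefore
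$$0\ge\sum_{i,j}\pi_i\pi_j\big(|b_i-b_j|^2-|a_i-a_j|^2+G_{ij}\big)\ge2\sum_i\pi_i\big(|b_i|^2-|a_i|^2+g_i\big)=2\mu .$$
∎

We turn to the converse. For $x,y\in U$ and $t\in[0,1]$, put $x_t=(1-t)x+ty$ and
$$\delta(x,y)=\big(D_f(x,y),D_f(y,x)\big),\qquad J_t(x,y)=(1-t)f(x)+tf(y)-f(x_t).$$
For all $z\in U$, we have $(1-t)D_f(x,z)+tD_f(y,z)=J_t(x,y)+D_f(x_t,z)$. By extending $x\mapsto x'$, $y\mapsto y'$ to $x_t$, we see that condition (ii) implies
$$\delta(x',y')\le\delta(x,y)\ \text{ componentwise}\quad\Longrightarrow\quad J_t(x',y')\le J_t(x,y). \tag{3.9}$$

For a chord parametrized as $x+tu$, let $W$ be the space of functions $t\mapsto c+\langle\nabla f(x+tu),w\rangle$, where $c\in\mathbb R$ and $w\in X$. Strict convexity gives $\dim W\ge2$, with equality exactly when $\nabla f$ maps the chord into a line. The next lemma shows that every other chord is mapped into a conic. Smooth maps with related properties were studied by Timorin [13].

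**Lemma 3.5.** *Assume (ii). For each chord, either $\dim W=2$, or $W=\{p/q:\deg p\le2\}$ for a polynomial $q$ of degree at most two without zeros on the chord.*

*Proof.* Let $E$ be a finite-dimensional subspace. Let $\mathcal N\subset(U\cap E)^2$ be a compact neighbourhood of a pair of distinct points, disjoint from the diagonal. For $(x,y)\in\mathcal N$, put $\phi(t)=f(x_t)$. By compactness, $\phi'(3/4)-\phi'(1/4)\ge\mu>0$ on $\mathcal N$. For $0\le\tau\le1/4$,
$$D_f(x_\tau,x_{1-\tau})=\int_\tau^{1-\tau}\big(\phi'(1-\tau)-\phi'(t)\big)dt\le\int_\tau^1\big(\phi'(1)-\phi'(t)\big)dt\le D_f(x,y)-\mu\tau,$$
and likewise with the arguments interchanged. Since $f$ is Lipschitz on compact subsets of $U\cap E$, shortening the segment in this way changes $J_t$ by $O(\tau)$, uniformly on $\mathcal N$.

Given $p,p'\in\mathcal N$ with $\tau=\|\delta(p)-\delta(p')\|_\infty/\mu\le1/4$, shorten $p'$ by $\tau$ and apply (3.9). Then interchange $p$ and $p'$. As $J_t$ is bounded on $\mathcal N$, we obtain a constant $K$ with
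$$|J_t(p)-J_t(p')|\le K\|\delta(p)-\delta(p')\|_\infty\qquad(p,p'\in\mathcal N).$$
For any $t_1,t_2,t_3$, the set $(J_{t_1},J_{t_2},J_{t_3})(\mathcal N)$ is therefore a Lipschitz image of a planar set, and has no interior in $\mathbb R^3$. So the $C^1$ map $(J_{t_1},J_{t_2},J_{t_3})$ has rank at most two at every pair of distinct points.

The derivative of $J_t$ at $(x,y)$ in the direction $(w,w+w')$ is an affine function of $t$ minus $\langle\nabla f(x_t),w+tw'\rangle$. Since $E$ and the $t_k$ are arbitrary, these derivatives span a space of functions of $t$ of dimension at most two. Hence $\dim(W+tW)\le4$ on each compact segment of the chord, and so on the whole chord.

If $\dim W=4$, then $tW\subset W$, which is impossible because $1\in W$. Suppose that $\dim W=3$. Then $W_1=\{\gamma\in W:t\gamma\in W\}$ has dimension at least two, so multiplication by $t$ from $W_1$ to $W/W_1$ has a nonzero kernel. This gives a basis $\gamma,t\gamma,t^2\gamma$ of $W$. Writing $1=q\gamma$ finishes the proof. ∎

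**Lemma 3.6.** *Assume (ii) and $0\in U$. There is a polynomial $Q$ of degree at most two, positive on $U$ and with $Q(0)=1$, such that $Q\langle\nabla f,w\rangle$ agrees on $U$ with a polynomial of degree at most two for every $w\in X$.*

*Proof.* First suppose that $\dim W=2$ for all chords. On each plane $E$ through $0$, Lemma 2.2 gives $\nabla(f|_E)=P/\ell$ with $P,\ell$ affine. If $\ell$ were nonconstant, then in coordinates $(\xi,\eta)$ with $\eta=\ell$ we would have
$$f_\xi=\frac{\alpha\xi+\beta\eta+\gamma}{\eta},\qquad f_\eta=\frac{\alpha'\xi+\beta'\eta+\gamma'}{\eta}.$$
Equality of mixed derivatives forces $\alpha=0$, contradicting strict convexity. So $\nabla(f|_E)$ is affine, and chords in $E$ have no finite endpoints. Thus $U=X$, and $f-f(0)-\nabla f(0)$ satisfies the parallelogram law. Hence $f$ is quadratic, and we take $Q=1$.

Otherwise, fix a chord with $\dim W=3$. Let $E\cong\mathbb R^n$ be any finite-dimensional subspace containing this chord and two fixed vectors $w$ which, with the constants, generate $W$. Put $\Omega=U\cap E$ and $G=\nabla(f|_E)$. Call a line in $E$ *curved* if it contains three points of $\Omega$ with noncollinear images under $G$. Curved lines form a nonempty open set, and on each of them $1,G_1,\dots,G_n$ span a space $\{p/q:\deg p\le2\}$.

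Choose coordinate directions close to that of a curved line, and a small box around one of its points in $\Omega$. All coordinate lines meeting the box are then curved. By Lemma 2.4, $G=P/Q$ on a smaller box $V$, where $Q,P_1,\dots,P_n$ have no common factor and $Q\neq0$ on $V$. Let $d$ be their maximal degree. Their homogenizations of degree $d$ have a common zero set of codimension at least two in $\mathbb{CP}^n$, so a generic real line misses it. Restriction to such a line leaves $P/Q$ in lowest terms and of degree $d$. Taking this line curved and meeting $V$, we get $d=2$.

A line meeting $V$ is curved whenever the restrictions of $Q,P_1,\dots,P_n$ span a space of dimension three. This is a nonempty Zariski open condition. Hence the line through $x$ and $y$ is curved for a dense set of $(x,y)\in V\times\Omega$. On its chord, $QG-P$ is rational and vanishes near $x$, so it vanishes at $y$. By continuity, $QG=P$ on $\Omega$.

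Suppose that $Q(z)=0$ for some $z\in\Omega$. If $\nabla Q(z)\ne0$, then $P$ and $Q$ vanish on a hypersurface, contrary to the codimension bound. If $\nabla Q(z)=0$, then $P-G(z)Q=(G-G(z))Q=o(|x-z|^2)$. This polynomial is then zero, so $G$ is constant, which is absurd. We may therefore normalize $Q(0)=1$, and then $Q>0$ on $\Omega$.

Since $d=2$, any representation of $G$ with degrees at most two is in lowest terms, so the normalized $Q$ is unique. Thus the polynomials obtained for different $E$ are compatible, and they define $Q$ on $X$. ∎

*Proof of Theorem 3.1.* The implication (iii)⇒(i) follows from [14] and Propositions 3.3 and 3.4, and (i)⇒(ii) is trivial. Assume (ii), translate so that $0\in U$, and take $Q$ from Lemma 3.6. Since the derivative of $f$ is unbounded near finite endpoints of chords, $Q$ vanishes there. So on every finite-dimensional subspace, $U$ is a component of $\{Q>0\}$.

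By (2.1), $f^*$ also satisfies (ii), so $\nabla f^*$ is rational on chords as well. A rational function of one variable with a rational inverse has degree one. Hence
$$\nabla f(x+tu)=x^*+\rho(t)u^*\ \text{ on a chord}\quad\Longrightarrow\quad\rho\ \text{ is a Möbius function}. \tag{3.10}$$

Apply Lemma 2.3 to $df$ on finite-dimensional subspaces. Count the degree of a quotient as that of its numerator minus that of its denominator. The coefficients of $df$ then have degree at most $2-\deg Q$. By Euler's identity, the rational primitive in Lemma 2.3 has degree at most $3-\deg Q$. The factorization type of $Q$ is the same on all sufficiently large finite-dimensional subspaces, and the coefficients of the logarithms are unique. So the resulting formulas hold on all of $U$. There are four cases, in which $\ell,\ell_1,\ell_2$ denote nonconstant affine functions.

**Case 1: $Q=1$.** Then $U=X$ and $f$ is a convex polynomial of degree at most three, hence quadratic. Since $\nabla f$ has open range, Lemma 2.5 shows that $f$ is equivalent to $f_0$.

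**Case 2: $Q=\ell$ or $Q=\ell^2$.** Then $U=\{\ell>0\}$, and $f=N-c\log\ell$ or $f=N/\ell-c\log\ell$, respectively, with $\deg N\le2$. The function $\ell$ is continuous, being positive on an open set, and hence so is $N$. Identify $X$ affinely with $Y\times\mathbb R$ so that $\eta=\ell$. Then
$$N=\langle B\xi,\xi\rangle+2\langle m_0+\eta m_1,\xi\rangle+n(\eta).$$
Strict convexity gives $\langle B\xi,\xi\rangle>0$ for $\xi\ne0$. Since $U^*$ is open, $\operatorname{ran}B+\operatorname{span}\{m_0,m_1\}=Y^*$. By Lemma 2.5 we may complete the square. Up to an affine term, $f$ becomes
$$|\xi|^2+k\eta^2-c\log\eta\qquad\text{or}\qquad(|\xi|^2+k)/\eta-c\log\eta .$$
In the first formula $c\neq0$, by the behaviour at $\eta=0$. On the chord $\xi=0$, (3.10) applies with $\rho=2k\eta-c/\eta$ or $\rho=-k/\eta^2-c/\eta$. In both cases $k=0$, and then $c>0$. So $f$ is equivalent to $f_1$ or $f_3$.

**Case 3: $Q=\ell_1\ell_2$ over $\mathbb C$, with nonproportional factors.** Up to an affine term, $f=-c_1\log\ell_1-c_2\log\ell_2$. Strict convexity forces $\dim X=2$ and independent linear parts. If $\ell_2=\bar\ell_1$, then $f$ is harmonic in the coordinates $(\operatorname{Re}\ell_1,\operatorname{Im}\ell_1)$, which contradicts strict convexity. Hence, in suitable coordinates,
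$$f=-c_1\log\eta_1-c_2\log\eta_2\ \text{ on }(0,\infty)^2,\qquad c_1,c_2>0. \tag{3.11}$$

We show that (3.11) violates (3.9). For $c_1=c_2$, this is the computation in Example 4.3. Let $c_1\ne c_2$, $x=(1,1)$ and $y=(e^{s_1},e^{s_2})$. Then
$$J_t(x,y)=\sum_kc_k\big(\log(1-t+te^{s_k})-ts_k\big).$$
The poles and residues of $\partial_tJ_t$ determine $(s_1,s_2)$, because $c_1\neq c_2$. By (3.9), $\delta(x,y)$ determines $J_t(x,y)$. So $D_f(x,y)$ is a continuous injective real function on the closed curve
$$D_f(x,y)+D_f(y,x)=2\sum_kc_k(\cosh s_k-1)=1,$$
which is impossible. Thus Case 3 does not occur.

**Case 4: $Q$ has degree two and is irreducible over $\mathbb C$.** Up to an affine term, $f=-c\log Q$ with $c\neq0$. Write $Q=1+2m+q$, where $m$ is linear and $q$ is a quadratic form. Continuity of $f$ shows that $Q(x)Q(-x)=1+(2q-4m^2)+q^2$ is bounded near $0$. So are its homogeneous parts. Hence $m$, $q$ and the affine term are continuous, and we discard the latter.

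Write $q(x)=\langle Bx,x\rangle$ with $B$ symmetric. Since $\nabla f=-2c(Bx+m)/Q$ has open range, $\operatorname{ran}B+\mathbb Rm=X^*$.

Suppose that $m\in\operatorname{ran}B$. After a translation, $Q=k+q$. Choose $e\in U$ with $q(e)\ne0$. Then
$$\nabla f(te)=\frac{-2ct}{k+t^2q(e)}\,Be,$$
so $k=0$ by (3.10). It follows that $q(e)>0$ and $c>0$. Choose $u\ne0$ with $\langle Be,u\rangle=0$. Strict convexity along $e+tu$ gives $q(u)<0$. On $\operatorname{span}\{e,u\}$, $f$ therefore has the form (3.11) with $c_1=c_2$, contradicting (3.9).

So $m\notin\operatorname{ran}B$. By Lemma 2.5, $\ker B=\mathbb Re$ with $m(e)\ne0$. Decompose $X=\ker m\oplus\mathbb Re$. Then $Q=\eta+q(\xi)$, where $\xi\in\ker m$ and $\eta=1+2m(x)$. Strict convexity gives $c>0$ and $q(\xi)<0$ for $\xi\ne0$. The operator induced by $B$ maps $\ker m$ onto its dual, so $-q$ is the square of an equivalent Hilbert norm by Lemma 2.5. Thus $f$ is equivalent to $f_2$. ∎

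## 4. Applications and numerical examples

Of the four functions in Theorem 3.1, only $f_0$ is finite everywhere. This settles the question under the hypotheses of [6], in contrast with the result of [2] for firmly nonexpansive mappings.

**Theorem 4.1.** *Let $\dim X\ge2$ and let $f:X\to\mathbb R$ be Legendre. Then $f$ has the extension property if and only if it is the square of an equivalent Hilbert norm plus an affine function. In particular, if $X$ is smooth and strictly convex and $1<p<\infty$, then $\|\cdot\|^p$ has this property exactly when $p=2$ and $X$ is a Hilbert space.*

**Theorem 4.2.** *Let $\mathcal G=\{N(m,vI):m\in\mathbb R^n,\ v>0\}$ be the family of isotropic normal distributions, where $n\ge1$. Suppose that $C\subset\mathcal G$ and that $S:C\to\mathcal G$ satisfies*
$$\mathrm{KL}(SP\,\|\,SP')\le\mathrm{KL}(P\,\|\,P')\qquad\text{for all }P,P'\in C.$$
*Then $S$ extends to a mapping $\mathcal G\to\mathcal G$ with the same property.*

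*Proof.* With $a=m/\sqrt n$, the Kullback–Leibler divergence is $n/2$ times (3.5). Apply Proposition 3.3. ∎

**Example 4.3.** Let $f=-\log\eta_1-\log\eta_2$, which generates the Itakura–Saito distance in the plane, and let $x=(1,1)$. Direct calculation gives the following values.

| $y$ | $D_f(x,y)$ | $D_f(y,x)$ | $J_{1/2}(x,y)$ |
|---|---|---|---|
| $(25/4,\,1/2)$ | $\frac4{25}+\log\frac{25}8\approx1.299$ | $\frac{19}4-\log\frac{25}8\approx3.611$ | $\log\frac{87}{40\sqrt2}\approx0.430$ |
| $(4,4)$ | $\log16-\frac32\approx1.273$ | $6-\log16\approx3.227$ | $\log\frac{25}{16}\approx0.446$ |

The mapping which fixes $x$ and sends $(25/4,1/2)$ to $(4,4)$ is Bregman nonexpansive, but it increases $J_{1/2}$. So (3.9) fails, and the mapping cannot be extended to the midpoint.

**Example 4.4.** The obstruction also occurs for self-mappings of compact convex sets. On $\mathbb R^2$, let
$$f(\xi,\eta)=\tfrac12(\xi^2+\eta^2)+\epsilon\,\eta\,\chi(\xi,\eta).$$
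Here $\chi$ is smooth, is supported in the disc of radius $1/2$ about $(2,0)$, and satisfies $\chi(2,0)=1$. For small $\epsilon>0$ we have $\frac12I\le\nabla^2f\le2I$, so $f$ satisfies the hypotheses of [6]. On $C=[-3,3]\times\{0\}$, the mapping $Sz=-z$ preserves $D_f$.

Let $x=(1,0)$, $y=(3,0)$ and $w=\nabla f^*(\frac12\nabla f(x)+\frac12\nabla f(y))$. The point $w$ is the unique minimizer of $D_f(\cdot,x)+D_f(\cdot,y)$. This function equals $1$ at $(2,0)$, and $w\neq(2,0)$ because $\nabla f(2,0)=(2,\epsilon)$. Hence $D_f(w,x)+D_f(w,y)<1$. On the other hand, $D_f(\cdot,Sx)+D_f(\cdot,Sy)$ has minimum $1$, attained at $(-2,0)$. Therefore $S$ has no Bregman nonexpansive extension to $C\cup\{w\}$.
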